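# On LDPC Codes Without Bit-Flipping Trapping Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the trapping sets of the bit-flipping decoder can be removed completely from LDPC codes of linear minimum distance and nearly linear dimension. For every $\alpha>0$ we construct infinitely many binary parity-check matrices, with row and column weights bounded in terms of $\alpha$, whose codes have length $N$, dimension at least $N^{1-\alpha}$ and distance $\Omega(N)$. Every word that is not a codeword has a bit with more unsatisfied than satisfied checks. Hence the only fully absorbing sets are codewords, and serial bit flipping reaches a codeword from every starting word in $O(N)$ flips. The matrices are irregular and have repeated rows, the constants are very large, and the rate tends to zero.

## I. Summary

Iterative decoders of low-density parity-check (LDPC) codes often fail by stopping on a word that is not a codeword. Richardson [1] called these patterns trapping sets and traced the error floor to them. The absorption sets of [2] describe them combinatorially. Schlegel and Zhang [3] enumerated the dominant absorption sets of the IEEE 802.3an code and predicted its floor from the dynamics near their decision boundaries. For the bit-flipping decoder, the trapping sets are exactly the local minima of the syndrome weight outside the code [4]. They include all fully absorbing sets [5] other than codewords. Code design usually removes the smallest of these sets, which raises the question whether all of them can be removed.

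Expansion excludes trapping sets of small linear size [6], but not large ones. For instance, if the checks are independent and all column weights are at least two, any word with syndrome weight one is trapped. A bounded-degree code without trapping sets must in fact be locally testable. Good locally testable codes were constructed in [7], [8], and those of Lin and Hsieh [9] have no trapping set with a small fraction of unsatisfied checks. These results say nothing about words with large syndrome, where LDPC energy landscapes are typically glassy (see, e.g., [10]). Even the repetition code is delicate. If its checks are the edges of a regular graph, a trapping set is an internal partition of the graph, and every large regular graph of degree 3, 4, 5, 6 or 8 has one [11], [12]. We know of no published bounded-degree family with growing distance and no trapping sets.

In this paper we construct such a family with linear distance and dimension $N^{1-\alpha}$. The main element is a *latch*, which forces a register onto a codeword whenever it is weakly pulled towards one. A simple latch has trapping sets on its decision boundary, where the pull of one codeword balances the hold of another. We remove them with a tower of auxiliary bits that ends in a single bit. That bit cannot be undecided, and the tower passes this property up to the whole register. Latches are then connected into an encoder that cannot stop halfway.

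Section III supplies the component codes, Section IV analyzes the latch, and Section V assembles the code. The result concerns bit flipping only, and we make no claim about sum-product decoding.

## II. Background

**Definition 1.** A word is a *fixed point* of a parity-check matrix if no bit lies in more unsatisfied than satisfied checks. A *trapping set* is the support of a fixed point that is not a codeword.

The absorption sets of [3] constrain only the bits inside the set. Such a set stops the bit-flipping decoder only if it is also a fixed point.

**Theorem 1.** *For every integer $m\ge1$ there are $\Delta,\delta>0$ and infinitely many $N$ with the following property. There is a binary parity-check matrix with $N$ columns, with row and column weights at most $\Delta$ and with repeated rows allowed, that has no trapping set. Its code $C$ has dimension at least $\delta N^{m/(m+3)}$ and minimum distance at least $\delta N$.*

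**Corollary 2.** *On these codes, serial bit flipping, started at any word $x$ and run in any order, stops at a codeword after at most $\Delta\operatorname{dist}(x,C)$ flips. It corrects every pattern of fewer than $\delta N/(\Delta+1)$ errors.*

*Proof:* The syndrome weight starts at no more than $\Delta\operatorname{dist}(x,C)$ and decreases with each flip. With $t$ errors, the output is within distance $(\Delta+1)t$ of the transmitted codeword. ∎

It is convenient to allow weights.

**Definition 2.** A *form* $f$ is a sum of bits modulo 2, with sign $\chi(f)=(-1)^f$. A *system* is a list of forms, called checks, with positive rational weights. The *field* on a bit $b$ is
$$\varphi(b)=\sum_{f\ni b}\operatorname{weight}(f)\,\chi(f),$$
and the *load* on $b$ is the sum of these weights. The bit is *stable* if $\varphi(b)\ge0$. A family of systems is *bounded* if all degrees are bounded and all weights lie in a fixed finite set.

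Clearing denominators and repeating checks turns a bounded family into LDPC matrices whose fixed points are the words with all bits stable.

The *bias* of a list of forms is its average sign. A list is *padded* if at least three quarters of its entries are the zero form, so that its bias lies in $[1/2,1]$.

We realize polynomials in biases by taking parities along expander walks, a standard device (see [13]). For every $\lambda>0$ there is a $D$ such that, for every $\nu$, some $D$-regular multigraph on $\nu$ vertices has a transition matrix $P$ of norm at most $\lambda$ on vectors of mean zero [14].

Let $\mathcal F_1,\dots,\mathcal F_r$ be lists of $\nu$ forms with biases $\mu_1,\dots,\mu_r$, and let $Q(\mu)$ be a polynomial with nonnegative rational coefficients. For each monomial $c\mu_{t_1}\cdots\mu_{t_s}$ and each walk $i_1,\dots,i_s$, take the check
$$\mathcal F_{t_1}(i_1)+\dots+\mathcal F_{t_s}(i_s)\quad\text{with weight }c/D^{s-1}.$$
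Call this system $\langle Q\rangle$. The checks of one monomial that have a given entry in a given slot have total weight $c$. Thus each occurrence of a bit in $\mathcal F_t$ contributes at most $\partial_tQ(1,\dots,1)$ to its load, regardless of $\lambda$.

**Lemma 3.** *Suppose that each entry has at most $K$ bits and each bit lies in at most $K$ entries of each list. Let $\varphi_t$ be the field of $\mathcal F_t$ with unit weights. Let $\lambda$ and $1/\nu$ be small enough in terms of $Q,K,\varepsilon$. Then, on any word for which $V$ entries in total equal 1, the field of $\langle Q\rangle$ satisfies*
$$\Big|\varphi(b)-\sum_t\partial_tQ(\mu)\,\varphi_t(b)\Big|\le\varepsilon$$
*for all but at most $\varepsilon V$ bits $b$.*

*Proof:* See Appendix A. ∎

## III. Codes Without Trapping Sets of Small Syndrome

**Definition 3.** Let $K\ge2$. A parity-check matrix $H$ on $n$ bits is *$K$-good* if the following hold.

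1. All degrees are at most $K$, and the minimum distance is at least $n/K$.
2. If $|Hx|\le n/K$, then $x=c+e$ for a codeword $c$, and at least $|e|/K$ bits in the support of $e$ have negative field.

It is also *$\eta$-lossless* if, on every word $e$ with $|e|\le n/K$, all but at most $\eta|e|$ bits of the support have negative field.

A bit with negative field lies in an unsatisfied check, so in item 2
$$|Hx|/K\le|e|\le K^2|Hx|.\tag{1}$$

### A. Seed Codes

The first part of the next lemma is essentially due to Lin and Hsieh [9]. We include a proof of the form we need.

**Lemma 4.** *For every $\eta>0$ there is a $K$ for which $K$-good, $\eta$-lossless matrices exist for:*

*(a) a code of rate at least $1/2$ and length between $\ell$ and $K\ell$, where $\ell=|SL_2(\mathbb F_p)|$ and $p$ is any large prime;*

*(b) the repetition code $\mathrm{Rep}_B$ of any length $B$.*

*Proof:* See Appendix B. ∎

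### B. Product Codes

The usual checks of a product code do not suffice, since one row or column can be held at a wrong codeword. We weaken the checks of a column when the rows disagree with it.

**Lemma 5.** *Let $C_1$ have a $K$-good matrix, and let $C_2$ have a $K_2$-good, $1/(4K)$-lossless matrix. If $C_1$ is long enough in terms of $K,K_2$, then $C_1\otimes C_2$ has a $K'$-good matrix, where $K'$ depends only on $K,K_2$.*

*Proof:* See Appendix C. ∎

## IV. Dynamic Analysis of the Latch

Put $w=256$. Let $H$ be $K$-good, with $K\ge w$, on a *register* $x=(x_1,\dots,x_n)$, and write $\varphi_H$ for its field. Let $\nu$ be the power of $w$ with $4Kn\le\nu<4wKn$, and put $\nu_j=\nu/w^j$. Pad the nonzero checks of $H$ to a list of length $\nu$, and set
$$h=1-2|Hx|/\nu,\qquad u=h^q,$$
where $q$ is a large integer. Thus $h$ is the bias of this list, and $u$ is small unless $x$ is close to a codeword.

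The accuracy $\varepsilon$ is chosen after the other parameters, and $n$ is large in terms of $\varepsilon$. In this section, constants in $O(\cdot)$ depend on neither $\varepsilon$ nor $n$.

### A. Detectors

A detector reports whether many forms in a list equal 1. It copies its answer through majority layers, as in von Neumann's restoring organ [15].

**Lemma 6.** *For $\theta,\rho>0$ there are $\theta',\gamma>0$ such that the following holds for every $\varepsilon<1/3$. To a padded list of length $\nu$ one can attach a system with $O(\nu)$ new bits, including layers $j=0,\dots,\log_w\nu$ of sizes $\nu_j$. Its checks are sums of entries and new bits. It is bounded if the list has bounded degrees, and it puts load at most $\rho$ on an old bit per occurrence in the list.*

*Suppose that the new bits are stable. Suppose also that other checks put load at most $\gamma$ on each layer bit and none on the remaining new bits.*

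*(a) If at least $\theta\nu$ entries equal 1, the fraction of zeros in layer $j$ is at most $\varepsilon^{j+1}$.*

*(b) If at most $\theta'\nu$ entries equal 1, the fraction of ones in layer $j$ is at most $\varepsilon^{j+1}$.*

*(c) If all entries equal 0, so do all new bits.*

*Proof:* See Appendix D. ∎

### B. Gates

A gate copies the register only when the register is close to a codeword. Let $o_i$ be distinct bits outside the register, indexed by a subset of $\{1,\dots,n\}$. Let $\mu$ be the bias of the forms $x_i+o_i$, padded to length $\nu$. The *gate* of strength $W\ge1$ and exponent $R$ is
$$\langle Wu^R\mu+8KWu^R\rangle .$$

**Lemma 7.** *Let $R$ be large enough in terms of $K,q,W$.*

*(a) Apart from $O(\varepsilon)n$ bits, the following hold. The gate's field on $x_i$ is at most $1/50$ if $u\le3/4$ or $\varphi_H(x_i)<0$. Its field on $o_i$ is within $\varepsilon$ of $Wu^R\chi(x_i+o_i)$, and is at most $1/50$ if $u\le3/4$.*

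*(b) Suppose that $u^R\ge1/2$, that all $x_i$ are stable, and that all other checks together exert a field at most $R$ on each $x_i$. Then $Hx=0$.*

*(c) If $Hx=0$, the gate's field on $o_i$ is exactly $W\chi(x_i+o_i)$.*

*Proof:* By Lemma 3, the field on a nonexceptional $x_i$ is at most
$$Wu^R\big[(Rq/h)(\mu+8K)\varphi_H(x_i)+1\big]+\varepsilon .$$
The bracket is negative if $\varphi_H(x_i)<0$. On $u\le3/4$ the first term tends to zero uniformly as $R\to\infty$. Lemma 3 also gives the field on $o_i$, proving (a). Part (c) is immediate from the definition of $\langle Q\rangle$.

In (b), $|Hx|\le n/K$ because $R$ is large. Suppose $Hx\ne0$. By (1), at least $|Hx|/K^2$ bits have $\varphi_H\le-1$. Lemma 3, applied to the monomial $8KWu^R$ alone, has at most $\varepsilon|Hx|$ exceptions. So this monomial exerts a field at most $-4KWRq+\varepsilon$ on some bit. Everything else contributes at most $W(RqK+1)+R\le3KWRq$, and that bit is unstable. ∎

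### C. The Latch

A *latch* has the register $x$, *outputs* $o_1,\dots,o_n$, and *inputs* $y_1,\dots,y_n$. The inputs are outside bits and need not be distinct. The latch has four groups of checks:

1. the *drive* checks $x_i+y_i$, of weight 1;
2. a detector on the padded list of drive checks, with $\theta=1/(8wK^2)$ and $\rho=1/100$;
3. a gate of strength $8w$ from $x$ to $o$;
4. the tower, defined next.

For $0\le j\le J$, layer $j$ of the tower consists of two lists of $\nu_j$ new bits, with biases $a_j$ and $b_j$. Put $z_j=(a_j+b_j)/2$. Here $J$ is the last index for which $\nu_J$ is large enough for Lemma 3, so $\nu_J$ is bounded independently of $n$. Layer $J+1$ is a single bit with sign $z_{J+1}$.

Let $\beta_j$ be the bias of detector layer $j$, and put
$$\kappa=100/q,\qquad v=u+\beta_0/2 .$$
The checks of the tower are
$$\big\langle 8\kappa\,(vz_0+\beta_0v^2/2)\big\rangle\tag{2}$$
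on lists of length $\nu$ and, for $0\le j\le J$,
$$\big\langle\kappa\,\big(z_jz_{j+1}+(a_j+\beta_jb_j)/4+w(1+\beta_j)z_j\big)\big\rangle\tag{3}$$
on lists of length $\nu_j$. In (3), each bit of layer $j+1$ is listed $w$ times. For $j=J$, the first term of (3) is replaced by checks of weight $\kappa/2$ joining the single bit to each bit of layer $J$.

All coefficients are nonnegative. The tower puts load at most $300\kappa$ on a detector bit and at most $2000K$ on a register bit.

Let $\theta',\gamma$ be the constants of the detector. Put $u_0=1/(16000K)$ and $\zeta=\min(\theta',1/K)/4$, and choose in turn:

- $q$ so large that $300\kappa\le\gamma$, and that $u>u_0$ implies $|Hx|\le\zeta n/K^2$;
- the gate exponent $R\ge2000K+2$, large enough for Lemma 7;
- $\varepsilon_1\le\zeta$ so small that every $x$ within distance $2K\varepsilon_1n$ of a codeword has $u>3/4$ and $u^R\ge1/2$.

### D. The Decision Boundary

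If the register and the input are near different codewords, then $\beta_j\approx-1$. The force with which (2) holds the register is then proportional to $z_0-v$. A balance with the drive would require this quantity to be small and positive. The tower excludes such values. Put $\xi=10^{-4}$.

**Lemma 8.** *Suppose that all tower bits are stable.*

*(a) If $v\ge1/4$, then $z_0\ge1-\xi$.*

*(b) If $\beta_j\le-1+2\varepsilon$ for all $j$, then $|z_0-v|\ge1/64$. If also $u<1/4$, then $z_0<v$.*

*(c) If all detector bits are zero, so are all tower bits.*

*Proof:* Put $F_0=z_1+8v$, and $F_j=z_{j+1}+wz_{j-1}$ for $1\le j\le J$. By Lemma 3, apart from a fraction $O(\varepsilon)$ of each layer and an error $O(\varepsilon)$, the field on a bit of layer $j$ is its own sign times
$$\tfrac\kappa2\big(F_j+\tfrac12+w(1+\beta_j)\big)\quad\text{or}\quad\tfrac\kappa2\big(F_j+\tfrac{\beta_j}2+w(1+\beta_j)\big),$$
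for the first and second list respectively. If $v\ge1/4$, then $F_0\ge1$, which gives (a).

In (c), the last term of (3) pulls each bit of layer $j$ towards zero with weight exactly $w\kappa$. The remaining load on that bit is smaller. So layers $0,\dots,J$ are zero, and the single bit follows.

In (b), for small $\varepsilon$, stability gives
$$\begin{aligned}F_j>-\tfrac12+\xi&\Rightarrow a_j\ge1-\xi,& F_j<-\tfrac12-\xi&\Rightarrow a_j\le-1+\xi,\\ F_j>\tfrac12+\xi&\Rightarrow b_j\ge1-\xi,& F_j<\tfrac12-\xi&\Rightarrow b_j\le-1+\xi,\end{aligned}$$
and $z_Jz_{J+1}\ge0$. These conditions are symmetric under $(a,b,z,v)\mapsto(-b,-a,-z,-v)$. For $j\le J$ they imply
$$F_j\ge0.6\Rightarrow z_j\ge1-\xi,\qquad z_j\ge\tfrac1{128}\Rightarrow z_{j+1}\ge1-\xi.\tag{4}$$

Call layer $j$ *full* if $|z_j|\ge1-\xi$, and *idle* if $a_j\ge1-\xi$ and $b_j\le-1+\xi$. Layer $J+1$ is always full. We claim that a layer $j\le J$ with
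$$|F_j-z_{j+1}|\le1/4\tag{5}$$
is full.

Suppose first that the layer is not idle. By symmetry, assume $b_j>-1+\xi$. Then $F_j\ge1/2-\xi$, so $a_j\ge1-\xi$, $z_j>0$ and $z_{j+1}\ge1/4-\xi$. If $j=J$, this means $z_{j+1}=1$. Otherwise (4) gives $z_{j+2}\ge1-\xi$, hence $F_{j+1}\ge1-\xi$, hence $z_{j+1}\ge1-\xi$. In both cases $F_j\ge3/4-\xi$, and layer $j$ is full.

Suppose next that the layer is idle. By (4) and (5), layer $j+1$ is not full, so $j<J$. Since $w|z_j|\le w\xi<1/4$, layer $j+1$ also satisfies (5). It is therefore idle by the previous paragraph. Repeating this argument leads to a contradiction at layer $J$, which proves the claim.

Now $|v|\le0.51$, so $|z_0-v|\ge1/64$ if layer 0 is full. If it is not full, the claim gives $|v|>1/32$, say $v>1/32$. Then $z_0<1/128$, since otherwise (4) would give $F_0\ge1$ and a full layer. Thus $v-z_0>1/64$. Finally, $u<1/4$ gives $F_0\le-0.6$, so $z_0\le-1+\xi<v$. ∎

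### E. Fixed Points of the Latch

**Lemma 9.** *Let $\varepsilon,\varepsilon'$ be small enough, and suppose that all bits of a latch are stable. Suppose that outside checks meet the latch only in its inputs, register and outputs, and that*

- *they put load at most $2w$ on each output;*
- *for all but $\varepsilon'n$ indices $i$, their field on $x_i$ is at most $1/20$ if $u\le3/4$ or $\varphi_H(x_i)<0$.*

*If $u\ge3/4$, or if $y$ is within distance $\varepsilon_1n$ of a codeword, then $x$ and $o$ are within distance $O(\varepsilon+\varepsilon')n$ of a common codeword. If, in addition, the outside field on every $x_i$ is zero, then $x=o$ is a codeword.*

*Proof:* Define the *gain* of the latch as the derivative of the polynomial in (2) with respect to $h$:
$$G=800\,(u/h)\,S,\qquad S=z_0+\beta_0v .$$
Then $|G|\le4000u$. By Lemmas 3 and 7(a), apart from $O(\varepsilon+\varepsilon')n<\varepsilon_1n$ exceptional bits, the total field satisfies
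$$\varphi(x_i)\le\chi(x_i+y_i)+G\varphi_H(x_i)+\tfrac14\quad\text{if }u\le\tfrac34\text{ or }\varphi_H(x_i)<0.\tag{6}$$

We first show that $G\ge2$. If $u\ge3/4$, then $v\ge1/4$, and Lemma 8(a) gives
$$S\ge1-\xi+\beta_0u+\beta_0^2/2\ge0.49,$$
so $G\ge2$. Assume now that $u<3/4$ and that $y$ is within $\varepsilon_1n$ of a codeword $c'$.

If $u\le u_0$, then $|G\varphi_H|\le1/4$, and (6) forces $x_i=y_i$ on nonexceptional bits. This gives $u>3/4$, a contradiction. Hence $u>u_0$, and $x=c+e$ as in Definition 3, with $|e|\le\zeta n$.

*Case 1: $c=c'$.* At most $\theta'\nu$ drive checks are unsatisfied. Lemmas 6(b) and 8(a) give $\beta_0\ge1-2\varepsilon$ and $z_0\ge1-\xi$, so $G\ge0$. By (6), a nonexceptional bit in the support of $e$ with $\varphi_H<0$ and $y_i=c_i$ would be unstable. Thus $|e|/K\le2\varepsilon_1n$, which again gives the contradiction $u>3/4$.

*Case 2: $c\ne c'$.* At least $n/(2K)\ge\theta\nu$ drive checks are unsatisfied, so Lemma 8(b) applies by Lemma 6(a). Since $S=z_0-v+O(\varepsilon)$, either $S<0$, or $S\ge1/70$ and $u\ge1/4$. At least $n/(4K)$ bits have $x_i\ne y_i$ and lie in no unsatisfied check of $H$. If $S<0$, then (6) makes the nonexceptional ones unstable. So the second alternative holds, and $G\ge800/280>2$.

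This proves $G\ge2$, and in particular $u>u_0$. Write $x=c+e$ as in Definition 3. By (6), only exceptional bits have $\varphi_H<0$, so $|e|=O(\varepsilon+\varepsilon')n$. Hence $u^R\ge1/2$. By Lemma 7(a), the gate pulls all but $O(\varepsilon)n$ outputs towards the register with strength at least $4w-\varepsilon>2w$, so these outputs agree with it.

If the outside field on the register vanishes, the checks other than the gate exert a field at most $2000K+2\le R$ on each $x_i$. Lemma 7(b) and (c) then give $Hx=0$ and $o=x$. ∎

The error bound in Lemma 9 does not depend on the number of input errors, so errors do not accumulate along a chain of latches. The codeword that a latch holds may differ from the one at its input. The next section resolves such disagreements.

## V. Construction and Verification

### A. The Encoder

Fix $m$, and let $\ell=|SL_2(\mathbb F_p)|$ be large. By Lemmas 4 and 5, applied with successively smaller $\eta$, there are codes $C_1,\dots,C_m$ of length and dimension $\Theta(\ell)$ such that all the codes
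$$C^{(\tau)}\otimes\mathrm{Rep}_B,\qquad C^{(\tau)}=C_1\otimes\dots\otimes C_\tau,\quad0\le\tau\le m,\quad B\ge1,$$
have $K$-good matrices for one constant $K\ge w$. Here $C^{(0)}=\mathbb F_2$. Fix an information set $I_\tau$ of each $C_\tau$.

Stage $\tau$ has one *chain* for each element of $I_{\tau+1}\times\dots\times I_m$, so stage $m$ has a single chain. A chain consists of latches for $C^{(\tau)}\otimes\mathrm{Rep}_B$ with $B=B_0,wB_0,w^2B_0,\dots$, where $B_0$ is a large constant. The input of each latch after the first is the preceding output, repeated $w$ times. A chain ends at $B=\Theta(\ell^2)$ if $\tau<m$, and at $B=\Theta(\ell^3)$ if $\tau=m$.

In stage 0, all inputs of the first latch of a chain are one new *information bit*.

In stage $\tau\ge1$, the first input of a chain is computed from the final outputs of the $|I_\tau|$ corresponding chains of stage $\tau-1$. We apply the systematic encoder of $C_\tau$ coordinatewise and repeat the result $B_0$ times. Each input bit is then a sum of at most $2^s=O(\ell)$ terms, and it is computed by its own tree.

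A node of the tree is a new bit with two checks of weight 1. Each check equates it to the sum of two half-sums, and the four half-sums come from separate subtrees. The leaves are output bits, each used at most once, or zero forms. A tree reads each term $O(\ell)$ times, and each coordinate is needed by $O(\ell)$ trees, so $\Theta(\ell^2)$ copies suffice.

Apart from its two defining checks, a node carries load at most $1.01$. By induction from the leaves, a stable tree computes the correct sum whenever all copies of each coordinate agree.

The trees and stages $0,\dots,m-1$ have $O(\ell^{m+2})$ bits in total. The last latch of stage $m$ is called the *top*. From now on $x,H,n,\nu,u$ refer to the top, so $n=\Theta(\ell^{m+3})$. The latch $i$ steps before it, with a register of length $n/w^i$, is called *level $i$*.

A codeword of $C^{(m)}$ assigns an intended value to every register, namely its restriction to the slice that indexes the chain, repeated $B$ times. Each lower register bit thus corresponds to a coordinate of $C^{(m)}$, which has $\Theta(\ell^3)$ copies in $x$.

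### B. Feedback From the Top

We add checks that impose the intended values when $Hx=0$ and are almost inactive otherwise. Let $\Lambda$ be an integer exceeding the load that a latch puts on any of its register bits.

Choose $R'\ge\Lambda+1$ large enough for a gate of strength $\Lambda$. Choose $\theta_1>0$ so that $|Hx|<\theta_1\nu$ implies $u^{R'}\ge1/2$. Attach a *global detector* to the padded checks of $H$, with parameters $\theta_1$ and $\rho=1/(100K)$. Let $\gamma_1\le1/100$ be a rational load that it tolerates. Put $t=\lceil\Lambda/\gamma_1\rceil$, and fix $i_0$ with $w^{i_0}\ge t$.

The registers of levels $1,\dots,i_0$ are joined to corresponding copies in $x$ by one *feedback gate* of strength $\Lambda$ and exponent $R'$.

Every other register bit $b$ below the top receives $t$ pairs of checks
$$b+x_a,\qquad b+x_a+g,\tag{7}$$
each of weight $\gamma_1/2$. Here $x_a$ is a copy of the coordinate corresponding to $b$, and $g$ is a layer bit of the global detector. If $g=1$, the two fields on $b$ cancel exactly.

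Level $i>i_0$ uses distinct bits $g$ from layer $i-i_0$. Stages $0,\dots,m-1$ use distinct bits from the smallest layer that is large enough. Its index $j_*$ satisfies $w^{j_*}=\Omega(\ell)$. Each detector bit is used at most twice, so its added load is at most $\gamma_1$.

The levels need at most a fraction $2/(w-1)$ of the copies of each coordinate, and the earlier stages need $O(\ell^2)$ copies. We can therefore use each $x_a$ in at most one pair (7) or one form of the feedback gate's copy list.

None of $\Lambda,R',\theta_1,t,i_0$ depends on $\varepsilon$. We now choose $\varepsilon\le w^{-(m+4)}$ sufficiently small, then $B_0$, and finally let $\ell$ grow. The resulting family is bounded and has $N=\Theta(\ell^{m+3})$ bits.

### C. Proof of Theorem 1

Consider a word in which all bits are stable.

*Step 1: $|Hx|<\theta_1\nu$.* Suppose not, so that Lemma 6(a) applies to the global detector.

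The top satisfies the conditions on outside checks in Lemma 9, with $\varepsilon'=O(\varepsilon)$. Indeed, Lemma 7(a) covers the feedback gate, while the global detector and (7) add load at most $1/50$. If $u\ge3/4$, Lemma 9 would give $|Hx|=O(\varepsilon)n<\theta_1\nu$. Hence $u<3/4$.

Every other latch now satisfies the same conditions with $\varepsilon'=O(\varepsilon)$:

- For levels $1,\dots,i_0$, this follows from Lemma 7(a), since $i_0$ is a constant.
- For level $i>i_0$, layer $i-i_0$ has at most $\varepsilon\nu w^{i_0-i}=O(\varepsilon)n/w^i$ zeros. Only the register bits paired with these zeros feel an outside field.
- For stages below $m$, layer $j_*$ has at most $\varepsilon^{j_*}\nu=O(1/\ell)<1$ zeros. The outside field on these registers is exactly zero.

The first input of each chain of stage 0 is a repetition codeword. By Lemma 9 and the correctness of the trees, every output in stages $0,\dots,m-1$ is a codeword. So is the first input of stage $m$.

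Along stage $m$, Lemma 9 turns an input of relative error at most $\varepsilon_1$ into an output of relative error $O(\varepsilon)\le\varepsilon_1$. At the top it gives $|Hx|=O(\varepsilon)n<\theta_1\nu$, a contradiction.

*Step 2: $Hx=0$.* By Step 1, $u^{R'}\ge1/2$. The checks outside the feedback gate put load at most $\Lambda+1\le R'$ on each $x_a$. Lemma 7(b) applies.

*Step 3: all checks hold.* By Lemma 6(c), the global detector is zero. Lemma 7(c) and (7) show that each lower register bit is pulled to its intended value with strength at least $\Lambda$. This exceeds its remaining load, so all registers have their intended values.

By Lemma 7(c), every output equals its register. The trees are therefore correct. The drive checks of an information bit all ask for the same value and outweigh the detector's load on it, so the information bits are correct too.

All drive checks now hold. By Lemmas 6(c) and 8(c), all remaining detector and tower bits are zero. Every form used in the construction vanishes, so the word is a codeword.

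Conversely, every codeword of $C^{(m)}$ extends in this way to a word satisfying all checks. The constructed code thus has dimension $\dim C^{(m)}=\Theta(\ell^m)=\Theta(N^{m/(m+3)})$. A nonzero codeword has a nonzero top register, and hence weight at least $n/K=\Omega(N)$. ∎

## VI. Conclusion

Bounded degrees, linear distance and dimension $N^{1-\alpha}$ are compatible with a syndrome weight whose only local minima are codewords. On these codes the bit-flipping decoder never locks up, and its only failures are convergence to a wrong codeword.

The construction is not a practical design. It has very large constants, repeated checks, and auxiliary coordinates that vanish in every codeword. We have not obtained constant rate. Whether asymptotically good LDPC codes without trapping sets exist remains open.

## Appendix A: Proof of Lemma 3

It suffices to treat one monomial, with coefficient 1 and $s$ slots. Let $\sigma_a\in\{\pm1\}^\nu$ be the signs of the list in slot $a$, and write $\mu_a$ for their mean. Then $\|\sigma_a-\mu_a\|_2\le2\sqrt V$.

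Put $L_1=\mathbf 1$ and $L_{a+1}=P(\sigma_aL_a)$, with entrywise products, and let $\pi_a=\mu_1\cdots\mu_{a-1}$. Then $L_a(i)$ is the mean product of the signs before slot $a$, over walks with $i_a=i$. From
$$L_{a+1}-\pi_{a+1}=P\big(\sigma_a(L_a-\pi_a)\big)+\pi_aP(\sigma_a-\mu_a)$$
we obtain, for $a\le s+1$,
$$\|L_a-\pi_a\|_2\le2s\lambda\sqrt V.\tag{8}$$

The same holds for the slots after $a$, and the two parts of the walk are independent given $i_a$. So, apart from $O(\lambda^2V/\varepsilon^2)$ pairs $(a,i)$, the mean product of the signs in the other slots is within $\varepsilon/(2sK)$ of $\prod_{a'\ne a}\mu_{a'}$. Discard the bits in the exceptional entries. For small $\lambda$ there are at most $\varepsilon V$ of them.

For any other bit $b$, sum the weighted signs of the checks, counting each once for every slot that contains $b$. The result is within $\varepsilon/2$ of the expression in the lemma. It differs from the true field only through walks that contain $b$ in at least two slots.

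A walk from a given vertex is in a given set of at most $K$ vertices, at any fixed later time, with probability at most $K/\nu+\lambda\sqrt K$. These walks therefore have total weight $O(\lambda+1/\nu)$, and their effect is below $\varepsilon/2$. ∎

## Appendix B: Proof of Lemma 4

For (b), use the edges of an expander on $B$ vertices as checks. A word with small syndrome differs from a constant word on a set $e$ of size $O(|Hx|)$. By the expander mixing lemma, at most a fraction $\lambda+|e|/B$ of the edge ends at a set $e$ lead back into $e$. When this is at most $\eta/2$, all but $\eta|e|$ bits of $e$ have negative field. This proves (b).

For (a), it suffices to take $\eta<1/8$ and construct a $4\eta$-lossless matrix. Let $\Gamma=SL_2(\mathbb F_p)$. For every $\lambda>0$, these groups have symmetric generating multisets $\Sigma$, of size independent of $p$, whose Cayley graphs have nontrivial normalized eigenvalues at most $\lambda$ in absolute value [14].

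*1) Lossless expanders over $\Gamma$.* We follow the idea of [16], [17]. Put $\eta_0=\eta/3$ and fix an integer $t\ge1/\eta_0$. The standard random construction gives $D_0,\rho>0$ such that every large set $U$ has a bipartite graph of left degree $D_0$ into a set $V_0$, with $|V_0|\le|U|/(4t)$, in which every $X\subseteq U$ with $|X|\le\rho|U|$ has at least $(1-\eta_0)D_0|X|$ neighbors.

Take $U=\Sigma^{t-1}$, and view $(g,\sigma)\in\Gamma\times U$ as a walk $g_1,\dots,g_t$. Join it to $(g_a,a,y)$ for every $a\le t$ and every neighbor $y\in V_0$ of $\sigma$. This gives a graph from $\Gamma\times U$ to $\Gamma\times V$, with $|V|\le|U|/4$ and left degree $D=tD_0$. Its edges act on $\Gamma$ by right multiplication.

Given a set $X$ of walks, call $(g,a)$ heavy if more than $\rho|U|$ walks of $X$ have $g_a=g$. Each $a$ has at most $|X|/(\rho|U|)$ heavy elements. By mixing, the number of walks with two heavy positions is at most
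$$\frac{t^2|X|}{\rho}\Big(\lambda+\frac{|X|}{\rho|U|\ell}\Big).$$
This is at most $\eta_0|X|$ when $\lambda$ and $|X|/\ell$ are small. Counting neighbors at the positions that are not heavy, $X$ has at least $(1-\eta_0)^2(t-1)D_0|X|\ge(1-\eta)D|X|$ neighbors. At least $(1-2\eta)D|X|$ of them have exactly one neighbor in $X$.

*2) The product of Lin and Hsieh.* Let $D'$ bound the right degrees of this graph. Take a second such graph, with sets $U',V'$, left degree $E$ and loss $\eta'=\eta/D'$. After inversion in $\Gamma$, its edges act by left multiplication, so the two actions commute.

The bits are $\Gamma\times U\times U'$. Copies of the first graph join them to checks $\Gamma\times V\times U'$, and copies of the second join them to checks $\Gamma\times U\times V'$. The rate is at least $1/2$. Each kind of check is joined by the other graph to the *corners* $\Gamma\times V\times V'$. An edge of each kind at a bit, or at a corner, completes to a unique square.

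Let $s_1,s_2$ be the sets of unsatisfied checks of the two kinds, and put $M=|s_1|/D+|s_2|/E$. For a bit, let $a,b$ be the fractions of its checks of each kind that are unsatisfied. In the matrix, repeat the checks of the first kind $E$ times and those of the second kind $D$ times. Then $|Hx|=DEM$, and a bit has negative field exactly when $a+b>1$.

Suppose that $M/\ell$ is small and positive, and that $a+b\le1$ at every bit. The numbers of neighbors of a corner in $s_1$ and in $s_2$ have equal parity. So a corner with exactly one neighbor in $s_1$, or in $s_2$, lies on a square with both checks unsatisfied. There are $DE\sum ab$ such squares, where the sum is over bits. Therefore
$$\sum ab\ge(1-2\eta)\max(|s_1|/D,|s_2|/E)\ge(\tfrac12-\eta)M .$$

Put $a'=(a-\eta)_+$ and $b'=(b-\eta')_+$. The set $X=\{a>\eta\}$ is small, so it sends at most $|s_1|+\eta D|X|$ edges to $s_1$. Thus $\sum a'\le|s_1|/D$, and likewise $\sum b'\le|s_2|/E$. Also $\sum a\le D'|s_1|/D$. Since
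$$ab\le a'b'+\eta b'+\eta'a\quad\text{and}\quad a'b'\le(a'+b')/4,$$
we obtain $\sum ab\le(\frac14+\eta)M$. This contradicts $\eta<1/8$.

Hence bit flipping takes every word of small syndrome to a codeword within distance $|Hx|$. On a word $e$ of small weight, unique neighbors give $\sum(2-a-b)\le4\eta|e|$, where the sum is over the support of $e$. So all but $4\eta|e|$ of these bits have negative field. This proves losslessness, linear distance, and item 2 of Definition 3. ∎

## Appendix C: Proof of Lemma 5

Write words as $n_1\times n_2$ arrays, with columns checked by the matrix $H_1$ of $C_1$ and rows by that of $C_2$. For column $j$, let $\alpha_j$ be the bias of its column checks, and let $\beta_j$ be the bias of all row checks that meet it. Both lists are padded to length $4(K+K_2)n_1$.

Put $L=2K_2+2$. Use the row checks with weight 1, the column checks with weight $1/(10K)$, and the systems
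$$\big\langle(L/q)\,\alpha_j^q\beta_j^r\big\rangle,\qquad1\le j\le n_2 .$$
Choose $r$ so that $L\beta_j^r\le1/(10K)$ whenever at least $n_1/(8K^4)$ row checks meeting column $j$ are unsatisfied. Then choose $q\ge10K_2^2Lr$. The system is bounded, and its code is $C_1\otimes C_2$, which has linear distance. It remains to verify item 2 of Definition 3.

*1) Finding a nearby codeword.* This step is a variant of the argument of [18]. Suppose that $V$ row and column checks are unsatisfied, with $V/(n_1n_2)$ small. Correct each row of small syndrome using (1), and replace the other rows by zero. This changes $O(V)$ bits and gives an array $x'$ with rows in $C_2$.

The rows of $H_1x'$ lie in $C_2$ and have total weight $O(V)$, so only $O(V/n_2)$ of them are nonzero. By (1), each syndrome of $H_1$ supported on these positions has a preimage of weight $O(V/n_2)<n_1/(3K)$. The distance of $C_1$ makes this preimage unique and linear in the syndrome.

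Apply this linear map to the columns of $H_1x'$. The result has weight $O(V)$ and rows in $C_2$, and adding it to $x'$ gives a product codeword. Thus $x=c+e$ with $|e|=O(V)$.

*2) Finding unstable bits.* Let $e_j$ be column $j$ of $e$, and put $G_j=L\alpha_j^{q-1}\beta_j^r$. By Lemma 3, apart from $O(\varepsilon)|e|$ bits in total, the field in column $j$ satisfies
$$\varphi\le\varphi_{\rm row}+G_j\varphi_{\rm col}+\tfrac3{10},\tag{9}$$
where $\varphi_{\rm row}$ and $\varphi_{\rm col}$ are taken with unit weights. The last term covers the plain column checks, the derivatives in the $\beta$'s, and the sampling error.

Call column $j$ *light* if $|e_j|\le n_1/(4K^4)$. By (1), the codeword that Definition 3 assigns to such an $e_j$ is zero. So at least $|e_j|/K$ of its errors have $\varphi_{\rm col}\le-1$.

Call a light column *strong* if $G_j\ge L/2$. In a strong column, the right side of (9) is negative on these errors. We are therefore done if strong columns contain at least $\eta|e|/(K_2^2+1)$ errors, where $\eta=1/(4K)$.

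Suppose that they contain fewer. Only $O(|e|/n_1)\le n_2/K_2$ columns are not strong. Delete the errors in strong columns, apply losslessness to every row, and restore the deleted errors. Each restored error changes at most $K_2^2$ row fields. So all but $2\eta|e|$ errors have $\varphi_{\rm row}\le-1$. Call the others *bad*, and let column $j$ contain $B_j$ of them.

In a light column, the right side of (9) is negative on at least $|e_j|/K-B_j$ errors. The same bound holds in every other column. It is trivial if $B_j>|e_j|/2$. Otherwise at least $n_1/(8K^4)$ row checks meeting the column are unsatisfied, so $|G_j\varphi_{\rm col}|\le1/10$, and every error that is not bad qualifies.

Summing over columns, at least $(1/(2K)-O(\varepsilon))|e|$ errors have negative field. Take $\varepsilon$ small, clear denominators, and take $K'$ large. ∎

## Appendix D: Proof of Lemma 6

For each walk with $2r$ vertices in an expander on the list, let $s$ and $s'$ be the sums of the first and last $r$ entries. Introduce a *sensor* bit $b$ with the three checks $b+s$, $b+s'$ and $b+s+s'$, each of weight $\omega$. If $b$ is stable and its remaining load is below $\omega$, then $b=0$ exactly when $s=s'=0$.

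Let $\mu$ be the bias of the list. By (8), the fraction of walks with $s=s'=0$ is
$$\tfrac14(1+\mu^r)^2+O(r\lambda).$$
In case (a) we have $1/2\le\mu\le1-2\theta$. Choose $r$ and $\lambda$, depending only on $\theta$, to make this fraction at most $1/3$. In case (b), with $\theta'=1/(6r)$, a union bound shows that at most a third of the sensors equal 1. In case (c) none does. Choose a rational $\omega$ small enough for the load bound $\rho$, and put $\gamma=\omega/10$.

Build each layer $j$ from the preceding one, with the sensors preceding layer 0. Split the preceding layer into $\nu_j$ equal groups, and take an expander on $\nu_j$ vertices with parameter $\lambda'$. Join new bit $i$ by equality checks to all members of the groups adjacent to $i$, with equal weights of total $\omega$. This adds load $\omega/w$ to a preceding layer bit, and less than $\omega$ to a sensor.

Call a bit wrong if it is 0 in case (a), or 1 in cases (b) and (c). Since $0.2\omega>\omega/w+\gamma$, a stable layer bit is correct whenever at most a fraction $0.4$ of its incoming checks lead to wrong bits.

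Suppose that a fraction $f\le1/3$ of the preceding layer is wrong. The vector of wrong fractions in the groups has mean $f$ and squared norm at most $f\nu_j$. After multiplication by the transition matrix, at most $225\lambda'^2f\nu_j$ of its entries exceed $0.4$. Choose $\lambda'$ with $225\lambda'^2\le\varepsilon$. The wrong fraction then shrinks by a factor $\varepsilon$ in each layer, which proves all three statements. ∎
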